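\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\def\bR{\mathbb{R}}
\def\eE{\mathsf{E}}
\def\eP{\mathsf{P}}
\def\eQ{\mathsf{Q}}
\def\eR{\mathsf{R}}
\def\tT{\mathtt{T}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cZ{\mathcal{Z}}
\def\id{\mathrm{I}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{The critical horizon for the curse of dimensionality\\ in portfolio construction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the curse of dimensionality can be avoided in the portfolio problem to which Chaiworawitkul, Hagan and Lesniewski applied their semiclassical method. We take power utility with risk aversion $\gamma\neq1$, a horizon $T\le1$, and a large number $n$ of assets with unit covariance matrix. The drift is accessed through pointwise evaluations. Its norm is at most $\mu\sqrt n$, and its first two derivatives are bounded by constants $L$ and $M$. Up to polynomial factors, the worst case cost of a nearly optimal strategy is $\exp\Theta\big(nT^2(T-T_*)_+\big)$, where $T_*=\frac{\pi\gamma}{2}(|1-\gamma|\mu M)^{-1/2}n^{-1/4}$. To leading order, $T_*$ is the shortest horizon at which a market in this class can develop a caustic. The lower bound applies to all randomized adaptive strategies, and it holds already for markets which have no caustics. We also show that the value function of a generalized Merton model with correlated assets is NP-hard to approximate at a fixed, sufficiently long horizon.
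\end{abstract}

\tableofcontents

\section{\label{sec:intro}Introduction}

The optimal policy of an investor who trades $n$ assets is determined by a Hamilton-Jacobi-Bellman (HJB) equation in $n$ price variables. Grid methods for this equation have a cost exponential in $n$. Chaiworawitkul, Hagan and Lesniewski \cite{CHL14} proposed instead to expand the value function in a WKB series, and to compute its leading terms along the characteristics of a classical Hamiltonian system. They report that their method appears to be free of the curse of dimensionality. Its central step is the inversion of the characteristic flow, which they justify for a sufficiently short, unspecified horizon. This leaves open how long the horizon may be, and whether another method could go further.

The complexity of related problems has been studied from several directions. For discrete time dynamic programming, exponential lower bounds are proved in \cite{CT89} and, for randomized algorithms, in \cite{B26}. In continuous time, multilevel Picard approximations suffer from the curse for a particular HJB equation \cite{HN25}, while a class of gradient dependent semilinear heat equations with dimension free bounds on the data is polynomially tractable \cite{BDFJK26}. Closest to our work are the query lower bounds for sampling from densities which are not log-concave \cite{LRG18}, \cite{HZ25}, and from Lipschitz tilts of a Gaussian measure \cite{GT26}. For Ising models, a spectral condition is known to mark a computational threshold \cite{EKZ22}, \cite{GKK24}. None of these results locates a critical investment horizon, or limits the utility of an investor who continues to compute while observing prices.

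In this paper, we find such a horizon for power utility and unit covariance. We assume that the drift has norm $O(\sqrt n)$, as it does when each asset has a bounded Sharpe ratio, and that its first two derivatives are bounded independently of $n$. There is then an explicit time $T_*$, of order $n^{-1/4}$, such that for $T\le1$ the problem is governed by the number $K=nT^2(T-T_*)_+$. A nearly optimal strategy can be computed at a cost of $e^{O(K)}$ times a polynomial. Conversely, when $K$ is large, a strategy which evaluates the drift at most $e^{cK}$ times earns, in some market, at most a fraction $e^{-cK}$ of the optimal certainty equivalent. Polynomial cost is thus possible if and only if $T\le T_*+O(n^{-1/2}\log n)$.

The result bears on the semiclassical method in two ways. First, $T_*$ is, to leading order, the shortest horizon at which characteristics can cross in our class of markets. In the worst case, no method remains efficient appreciably beyond the point where the construction of \cite{CHL14} can break down. Second, the absence of crossings in a given market offers no protection. In our hard markets, the characteristic flow is a global diffeomorphism whose Jacobian is close to the identity. The difficulty is confined to a thin layer of the state space. The diffusion travels along this layer, while every characteristic passes through it quickly.

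Several ingredients are borrowed. We use the martingale approach to complete markets \cite{KLS87}, \cite{CH89}, the linearizing power transformation \cite{Z01}, and the relation between power utility and R\'enyi divergence \cite{BLP19}. Hiding a perturbation in one of many disjoint balls is a standard device, see e.g.\ \cite{LRG18}, \cite{HZ25}. He and Zhang also place their balls on a plateau of the reference density. Here the plateau lies in path space, and it comes from a resonance of the classical motion. This is what yields the exact constant in $T_*$ and the linear dependence on $T-T_*$. The upper bound combines Langevin sampling \cite{D17} with importance sampling.

Our results concern the worst case for large $n$, and the exponents are determined up to constant factors. They do not contradict good performance on particular markets with a few hundred assets. For the explicitly specified generalized Merton models of \cite{CHL14}, we prove a separate NP-hardness result at a long, fixed horizon.

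\section{\label{sec:problem}The portfolio problem and its complexity}

The prices $X(t)\in\bR^n$, measured from their initial values, and the wealth $W(t)$ follow the dynamics
\begin{equation}
\begin{split}
dX(t)&=a(X(t))dt+dZ(t),\qquad X(0)=0,\\
dW(t)&=\varphi(t)^\tT dX(t),\qquad W(0)=1.
\end{split}
\end{equation}
Here $Z$ is a standard Wiener process under the measure $\eP$, and $\varphi$ is the vector of holdings. This is the model of \cite{CHL14} with covariance matrix $\id$. The utility is $w^{1-\gamma}/(1-\gamma)$, with $\gamma>0$ and $\gamma\ne1$. We set
\begin{equation}
\kappa=(1-\gamma)/\gamma,\qquad \beta=\kappa/\gamma.
\end{equation}

We fix $\mu,L,M>0$. A \emph{market} is a smooth function $a:\bR^n\to\bR^n$ such that, at every point,
\begin{itemize}
\item[(A1)] $|a|\le A$, where $A=\mu\sqrt n$;
\item[(A2)] $|\nabla a\,\xi|\le L|\xi|$ and $|\nabla^2a[\xi,\xi']|\le M|\xi||\xi'|$, for all $\xi,\xi'\in\bR^n$.
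\end{itemize}
The set of markets is denoted by $\cA_n$. Vector norms are Euclidean and matrix norms are operator norms. The letters $c$, $C$ and $n_0$ denote positive constants which depend only on $\gamma,\mu,L,M$, and which may change from line to line. Throughout, except in Section \ref{sec:merton}, we assume that $n\ge n_0$ and $0<T\le1$.

A \emph{strategy with $\cN$ queries} is defined by two requirements:
\begin{itemize}
\item[(B1)] At stopping times $0\le t_1\le\dots\le t_\cN\le T$, it names points of $\bR^n$, and receives the values of $a$ and of all its derivatives at these points.
\item[(B2)] The times, the points and the holdings are measurable, nonanticipating functions of the observed prices, the previous answers, and an independent random seed. These functions do not depend on $a$. In every market, $\varphi$ is $X$-integrable and $W\ge0$.
\end{itemize}
Any finite implementation of the WKB method, to any order, is of this form as long as it keeps wealth nonnegative. We measure performance by the \emph{loss} of certainty equivalent,
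\begin{equation}
\cL(W)=\log\frac{\mathrm{CE}(W^*)}{\mathrm{CE}(W)}\,,\qquad \mathrm{CE}(W)=\eE_\eP\big[W^{1-\gamma}\big]^{1/(1-\gamma)}.
\end{equation}
Here $W$ is the terminal wealth of the strategy, and $W^*$ is the optimal terminal wealth of an investor who knows $a$. The critical horizon and the complexity exponent are
\begin{equation}\label{eq:crit}
T_*=\frac{\pi}{2\sqrt{|\beta|AM}}=\frac{\pi\gamma}{2\sqrt{|1-\gamma|\mu M}}\;n^{-1/4},\qquad K=nT^2(T-T_*)_+ .
\end{equation}
Note that $AT_*^2$ and $nT_*^4$ are constants. We take $n_0$ so large that $T_*\le1/2$.

\begin{theorem}\label{thm:lower}
If $K\ge C$, there is a finite family of markets in $\cA_n$ with the following properties.
\begin{itemize}
\item[(i)] In each of them, the characteristic flow $\Phi_t$ defined by \eqref{eq:ham} below satisfies $\|\nabla\Phi_t-\id\|\le1/2$ on $\bR^n$, for all $0\le t\le T$. In particular, $\Phi_t$ is a diffeomorphism.
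\item[(ii)] Every strategy with at most $e^{cK}$ queries has loss at least $cK$ in one of them.
\end{itemize}
\end{theorem}

The strategies in the converse statement hold $\varphi=W\alpha$, where the vector $\alpha$ is recomputed at finitely many dates. Their \emph{cost} is the total number of evaluations of $a$ and $\nabla a$, elementary operations on real numbers, and Gaussian random draws.

\begin{theorem}\label{thm:upper}
(i) For each $0<\delta<1$, there is a strategy of cost at most $(n/\delta)^Ce^{CK}$ whose loss is at most $\delta$ in every market of $\cA_n$.

(ii) There is a strategy of cost at most $n^C$ whose loss is at most $C(K+1)$ in every market of $\cA_n$.
\end{theorem}

Thus both the number of queries and the size of the loss in Theorem \ref{thm:lower} are sharp, up to the constants and polynomial factors. Since $nT_*^2$ is a constant multiple of $\sqrt n$, we have $K=O(\log n)$ if and only if
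\begin{equation}
T\le T_*+O(n^{-1/2}\log n).
\end{equation}
This condition is therefore necessary and sufficient for a fixed loss $\delta$ to be attainable throughout $\cA_n$ at polynomial cost. The cost is $\exp\Theta(n^{1/4})$ at $T=1.01\,T_*$, and $\exp\Theta(n)$ at $T=1$.

We prove the two theorems in Sections \ref{sec:hard} and \ref{sec:num}. Notation introduced in each of Sections \ref{sec:hard}--\ref{sec:num} is not shared with the other two.

\section{\label{sec:repr}Optimal wealth and the classical characteristics}

Let $\eQ$ be the measure under which $X$ is a standard Wiener process independent of the seed. It does not depend on the market. For a bounded predictable $\alpha$, the holdings $\varphi=W\alpha$ produce the terminal wealth
\begin{equation}
\cE(\alpha)=\exp\Big(\int_0^T\alpha^\tT dX-\frac12\int_0^T|\alpha|^2dt\Big).
\end{equation}
By Girsanov's theorem, $d\eP/d\eQ=\cE(a(X))$. The wealth of any strategy is a nonnegative local martingale under $\eQ$, and hence a supermartingale.

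With $B$ a standard Wiener process, we introduce
\begin{equation}\label{eq:aux}
dY(s)=\frac1\gamma\,a(Y(s))ds+dB(s),\quad Y(0)=x,\qquad F_{\tau,x}=\frac\beta2\int_0^\tau|a(Y(s))|^2ds.
\end{equation}
For $0\le\theta\le1$, we set
\begin{equation}\label{eq:alpha}
u_\theta(t,x)=\eE\big[e^{\theta F_{T-t,x}}\big],\qquad \alpha_\theta=\frac a\gamma+\nabla\log u_\theta.
\end{equation}
The function $\alpha_\theta$ is bounded, see Proposition \ref{thm:euler}. By the Feynman-Kac formula,
\begin{equation*}
\dot u_\theta+\frac1\gamma\,a^\tT\nabla u_\theta+\frac12\,\Delta u_\theta+\frac{\theta\beta}2\,|a|^2u_\theta=0,\qquad u_\theta(T,x)=1.
\end{equation*}
Write $F(X)=\frac\beta2\int_0^T|a(X)|^2dt$. It\^o's formula, applied to $\log u_\theta(t,X(t))$, gives
\begin{equation}\label{eq:wtheta}
W_\theta\triangleq\cE(\alpha_\theta)=\frac{\cE(a/\gamma)\,e^{\theta F(X)}}{u_\theta(0,0)}\,.
\end{equation}
Consequently, the law of $X$ under $W_\theta\,d\eQ$ is the law of $Y$, started at $0$ and reweighted by $e^{\theta F_{T,0}}$.

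Since $\cE(a)^{1/\gamma}=\cE(a/\gamma)e^{F(X)}$, we have $d\eP/d\eQ=u_1(0,0)^\gamma W_1^\gamma$. Therefore
\begin{equation}
\eE_\eP\big[W^{1-\gamma}\big]=u_1(0,0)^\gamma\cJ(W),\qquad \cJ(W)\triangleq\eE_\eQ\big[W_1^\gamma W^{1-\gamma}\big].
\end{equation}
If $\eE_\eQ W\le1$, H\"older's inequality yields $\cJ(W)\le1$ for $\gamma<1$, and $\cJ(W)\ge1$ for $\gamma>1$. It follows that $W^*=W_1$, and that
\begin{equation}\label{eq:loss}
\cL(W)=\frac1{\gamma-1}\,\log\cJ(W).
\end{equation}
The value function is $\Gamma(t,x)w^{1-\gamma}/(1-\gamma)$, with $\Gamma=u_1^\gamma$.

The WKB expansion of $\Gamma$ in \cite{CHL14} is built on the Hamiltonian $H=\frac1{2\gamma}|p|^2+\frac1\gamma p^\tT a+\frac\kappa2|a|^2$. Its characteristics solve
\begin{equation}\label{eq:ham}
\dot x=\frac1\gamma\,(p+a),\qquad \dot p=-(\nabla a)^\tT\Big(\frac p\gamma+\kappa a\Big),\qquad x(T)=\bar x,\quad p(T)=0.
\end{equation}
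We write $x(t)=\Phi_t(\bar x)$ and $p(t)=\Psi_t(\bar x)$. The Jacobians satisfy the variational equations
\begin{equation}\label{eq:var}
\frac d{dt}\nabla\Phi=\frac1\gamma\,(\nabla\Psi+\nabla a\,\nabla\Phi),\qquad
\frac d{dt}\nabla\Psi=-\frac1\gamma\,(\nabla a)^\tT\nabla\Psi-\nabla^2_{xx}H\,\nabla\Phi,
\end{equation}
with $\nabla\Phi_T=\id$ and $\nabla\Psi_T=0$. We say that a \emph{caustic} forms if some $\Phi_t$ fails to be a diffeomorphism.

The potential $\frac\kappa2|a|^2$ has curvature at most $|\kappa|(AM+L^2)$. For a particle of mass $\gamma$ in a well of curvature $|\kappa|AM$, a quarter of the period is exactly $T_*$. In Appendix \ref{sec:caustic} we prove that caustics first occur in $\cA_n$ at the horizon $T_*+O(n^{-1/2})$.

\section{\label{sec:hard}Hard markets without caustics}

We shall now prove Theorem \ref{thm:lower}. The markets contain a harmonic potential in $k$ variables whose quarter period equals $T$. A whole $k$-dimensional ball of paths then has the same action, so that a small bump in the potential decides where the optimal investor should bet. We hide this bump at one of $2^k$ locations.

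Let $0<\eps<1$ be a small constant, to be fixed at the end of Step 2. Until then, $c$ and $C$ do not depend on $\eps$. We set
\begin{equation}
\eta=1-T_*/T,\qquad R=\eps^2\sqrt{nT^3},\qquad r=R\sqrt T=\eps^2\sqrt n\,T^2,
\end{equation}
so that $\eta R^2=\eps^4K$. The condition $K\ge1$ implies that
\begin{equation}\label{eq:eta}
\eta\ge cT.
\end{equation}
Indeed, $\eta=KT/(nT^4)\ge cT$ if $T\le2T_*$, and $\eta>1/2$ otherwise.

\medskip\noindent
\emph{Step 1. The markets.} Fix a smooth $g\ge0$ on $[0,\infty)$ with $|g'|\le1$, $g(s)=s$ for $s\le2$, and $g(s)=0$ for $s\ge5$. For $y\in\bR^k$, let $f_0(y)=\int_0^{|y|}g(s)ds$. The eigenvalues of $\nabla^2f_0$ are $g'(|y|)$ and $g(|y|)/|y|$. Hence
\begin{equation}
0\le f_0\le\min(|y|^2/2,\,7),\qquad |\nabla f_0|\le3,\qquad \|\nabla^2f_0\|\le1,
\end{equation}
and $f_0=|y|^2/2$ for $|y|\le2$. For a suitable absolute constant $0<c_0\le1$, there is a smooth radial function $0\le\phi\le c_0$, equal to $c_0$ for $|y|\le1/8$ and to $0$ for $|y|\ge1/5$, with $|\nabla\phi|\le1$ and $\|\nabla^2\phi\|\le1$. We set
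\begin{equation}
\Lambda=\frac{\pi^2}4\,c_0\eta R^2,\qquad k=\lfloor10^{-5}\Lambda\rfloor.
\end{equation}
Then $k\le R^2/8192\le n/8192$. Once $\eps$ is fixed, $k$ is comparable to $K$ for large $K$, and we assume that $k\ge1$.

A maximal $1/2$-separated subset of the unit ball of $\bR^k$ has at least $2^k$ points, by comparison of volumes. We choose such points $q_1,\dots,q_{2^k}$, and define
\begin{equation}
f_j=f_0+\eta\,\phi(\cdot-q_j)\quad(j\ge1),\qquad v_j(y)=\frac{\pi^2r^2}{4T^2}\,f_j(y/r)\quad(j\ge0).
\end{equation}

Next, we split the coordinates as $x=(x^0,y,z)\in\bR\times\bR^k\times\bR^d$, where $d\ge n/2$, and let $e$ be the unit vector along $x^0$.\footnote{The problem is invariant under rotations. If we take $e=n^{-1/2}(1,\dots,1)$, all assets have the same Sharpe ratio, which is at most $\mu$.} Fix a smooth $\psi$, with $\psi(s)=s$ for $s\le2$, which is constant for $s\ge3$. Fix also a smooth $0\le\chi_0\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let
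\begin{equation}
\sigma(x)=\frac{\gamma x^0}A-\psi\Big(\frac{|z|^2}d\Big),\qquad \chi(x)=\chi_0\Big(\frac{\sigma(x)}{\eps T}\Big).
\end{equation}
The function $\sigma$ compares two clocks. The first is driven by the drift and the second by the noise. They agree along the diffusion $Y$, but the second one nearly stands still along a characteristic. The markets are $a_j=A_je$, $0\le j\le2^k$, where $A_j>0$ is given by
\begin{equation}\label{eq:markets}
A_j(x)^2=A^2-\frac{40r^2}{|\beta|T^2}+\frac2\beta\,w_j(x),\qquad w_j(x)=\chi(x)v_j(y).
\end{equation}

Let us verify (A1) and (A2). We have $|\nabla\sigma|\le Cn^{-1/2}$ and $\|\nabla^2\sigma\|\le C/n$. Thus $|\nabla\chi|\le C\eps T/r$ and $\|\nabla^2\chi\|\le C(\eps T/r)^2$. The product rule gives
\begin{equation}\label{eq:wbounds}
0\le w_j\le\frac{20r^2}{T^2}\,,\qquad |\nabla w_j|\le C\eps^2\sqrt n,\qquad \|\nabla^2w_j\|\le\frac{\pi^2}{4T^2}\,(1+\eta+C\eps T).
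\end{equation}
In particular, the right hand side of \eqref{eq:markets} is positive for small $\eps$. Differentiating, we find that $A_j\nabla A_j=\nabla w_j/\beta$ and $A_j\nabla^2A_j=\nabla^2w_j/\beta-\nabla A_j\nabla A_j^\tT$. Hence
\begin{equation}\label{eq:abounds}
\begin{split}
&1-C\eps^4T^2\le A_j/A\le1,\qquad |\nabla A_j|\le C\eps^2,\\
&\|\nabla^2A_j\|\le\frac{\pi^2(1+\eta+C\eps T)}{4|\beta|AT^2}=M(1-\eta)^2(1+\eta+C\eps T).
\end{split}
\end{equation}
For small $\eps$, we have $C\eps^2\le L$ and, by \eqref{eq:eta}, $C\eps T\le\eta$. As $(1-\eta)^2(1+2\eta)\le1$, we conclude that $a_j\in\cA_n$. The same argument applies if $\chi$ is replaced by $1$.

\medskip\noindent
\emph{Step 2. Absence of caustics.} Consider any characteristic of the market $a_j$. By \eqref{eq:ham}, \eqref{eq:abounds} and Gronwall's inequality, $|p|\le C\eps^2AT$. Therefore, for small $\eps$,
\begin{equation}
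\frac d{dt}\,\sigma(x(t))=\frac{A_j}A+\frac1\gamma\,p^\tT\nabla\sigma\ge1-C\eps^2\ge\frac12\,.
\end{equation}
The characteristic thus spends a time of at most $8\eps T$ in the layer $|\sigma|\le2\eps T$. The matrix
\begin{equation*}
\nabla^2_{xx}H=\frac1\gamma\,(e^\tT p)\nabla^2A_j+\gamma\nabla^2w_j
\end{equation*}
vanishes outside this layer, and has norm at most $C/T^2$ inside it. So $\int_0^T\|\nabla^2_{xx}H\|dt\le C\eps/T$.

Let $m=\max_t\|\nabla\Phi_t\|$ along the characteristic. The second equation in \eqref{eq:var} gives $\|\nabla\Psi_t\|\le C\eps m/T$, and the first then gives $\|\nabla\Phi_t-\id\|\le C\eps m$. For small $\eps$, it follows that $m\le2$ and $\|\nabla\Phi_t-\id\|\le1/2$. By the contraction principle, $\Phi_t$ is a diffeomorphism. This proves (i). We now fix $\eps$, so small that also $1-A_j/A\le\eps/3$.

\medskip\noindent
\emph{Step 3. Concentration of the optimal wealth.} For $j\ge1$, the closed cylinders
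\begin{equation*}
\cZ_j=\{x:\ |y/r-q_j|\le1/5\}
\end{equation*}
are disjoint, and $a_j=a_0$ outside $\cZ_j$. Let $E_j$ be the set of paths which spend a total time of at least $T/10$ in $\cZ_j$. Let $d\eR_j=W^*d\eQ$, where $W^*$ is the optimal wealth in the market $a_j$. We claim that
\begin{equation}\label{eq:conc}
\eR_j(E_j^c)\le2^{-k}.
\end{equation}
By \eqref{eq:wtheta} and \eqref{eq:markets},
\begin{equation}\label{eq:ratio}
\eR_j(E_j^c)=\frac{\eE\big[\one_{E_j^c}(Y)\exp\int_0^Tw_j(Y)ds\big]}{\eE\big[\exp\int_0^Tw_j(Y)ds\big]}\,.
\end{equation}
The components $y$ and $z$ of $Y$ are Wiener processes, since the drift is parallel to $e$. In terms of the standard Wiener process $b(s)=y(Ts)/\sqrt T$,
\begin{equation}
\int_0^Tv_j(y(s))ds=\frac{\pi^2R^2}4\int_0^1f_j(b(s)/R)ds.
\end{equation}

We begin with the numerator. On $E_j^c$, we have $\int w_j\le\int v_0+\Lambda/10$. With $\delta=k/R^2$, the bounds on $f_0$ give $f_0(y)\le(1-\delta)^2|y|^2/2+14\delta$. We use the Cameron-Martin formula, see e.g.\ \cite{RY99},
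\begin{equation*}
\eE\exp\Big(\frac{\omega^2}2\int_0^1|b|^2ds\Big)=(\cos\omega)^{-k/2},\qquad 0\le\omega<\pi/2,
\end{equation*}
at $\omega=(1-\delta)\pi/2$, where $\cos\omega\ge\delta$. It shows that the numerator is at most
\begin{equation}\label{eq:numer}
e^{\Lambda/10+35k}\,(R^2/k)^{k/2}.
\end{equation}

To bound the denominator, we write
\begin{equation*}
b(s)=\xi\sin(\pi s/2)+b^\perp(s),\qquad \xi=2\int_0^1b(s)\sin(\pi s/2)ds.
\end{equation*}
The vector $\xi$ has density $(\pi/16)^{k/2}e^{-\pi^2|\xi|^2/16}$ and is independent of $b^\perp$. Moreover, $\int_0^1|b|^2ds\ge|\xi|^2/2$. We restrict the expectation to the intersection of three independent events:
\begin{equation*}
\begin{split}
\Omega_1&=\{|\xi/R-q_j|\le1/32\},\qquad \Omega_2=\{\sup|b^\perp|\le R/32\},\\
\Omega_3&=\Big\{\sup_{s\le T}\frac{\gamma|B^0(s)|}A\le\frac{\eps T}3\,,\ \ \sup_{s\le T}\Big|\frac{|z(s)|^2}d-s\Big|\le\frac{\eps T}3\Big\}.
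\end{split}
\end{equation*}
Since $b^\perp=\eE[b\,|\,b^\perp]$, the inequalities of Jensen and Doob give $\eE\sup|b^\perp|^2\le4k$. As $k\le R^2/8192$, the event $\Omega_2$ has probability at least $1/2$. The two martingales in $\Omega_3$ have terminal variances $\gamma^2T/A^2$ and $2T^2/d$. By Doob's inequality, $\Omega_3$ fails with probability at most $C/(nT)$, which is less than $1/2$ because $T>T_*$ and $n\ge n_0$.

We have $Y^0(s)=\gamma^{-1}\int_0^sA_j\,dt+B^0(s)$. Thus, on $\Omega_3$, $|\sigma(Y(s))|\le\eps T$ and $\chi(Y(s))=1$ for all $s\le T$. On $\Omega_1\cap\Omega_2$, we have $|b/R|\le2$ throughout. Also, $|b(s)/R-q_j|\le1/8$ for $s\ge4/5$, since $1-\sin(2\pi/5)<1/16$. Hence, on the intersection of the three events,
\begin{equation*}
\int_0^Tw_j(Y)ds\ge\frac{\pi^2}8\int_0^1|b|^2ds+\frac\Lambda5\ge\frac{\pi^2|\xi|^2}{16}+\frac\Lambda5\,.
\end{equation*}
The first term cancels the exponent in the density of $\xi$. The ball defining $\Omega_1$ contains a cube of side $R/(16\sqrt k)$. The denominator is therefore at least
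\begin{equation}\label{eq:denom}
\frac14\Big(\frac{\sqrt\pi}{64}\Big)^ke^{\Lambda/5}\,(R^2/k)^{k/2}\ge e^{\Lambda/5-5k}\,(R^2/k)^{k/2}.
\end{equation}
By \eqref{eq:numer} and \eqref{eq:denom}, the ratio \eqref{eq:ratio} is at most $e^{40k-\Lambda/10}\le2^{-k}$, as claimed.

\medskip\noindent
\emph{Step 4. Strategies with few queries.} We run a given strategy in all the markets $a_j$, with the same price path and the same seed, under $\eQ$. Let $W^{(j)}$ be the resulting wealth processes, and let $t_i$ be the query times of run $0$. Let $D_{ij}$ be the event that the $i$-th query of run $0$ is its first query in $\cZ_j$. This event is known at time $t_i$.

Runs $0$ and $j$ coincide until a query falls in $\cZ_j$. By optional stopping,
\begin{equation*}
\eE_\eQ\big[W^{(j)}(T)\one_{D_{ij}}\big]\le\eE_\eQ\big[W^{(j)}(t_i)\one_{D_{ij}}\big]=\eE_\eQ\big[W^{(0)}(t_i)\one_{D_{ij}}\big].
\end{equation*}
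For fixed $i$, the events $D_{ij}$ are disjoint, so the right hand sides sum over $j$ to at most $1$. Outside $\bigcup_iD_{ij}$, we have $W^{(j)}(T)=W^{(0)}(T)$. Finally, a path belongs to at most ten of the sets $E_j$. Altogether,
\begin{equation}
\sum_{j=1}^{2^k}\eE_\eQ\big[W^{(j)}(T)\one_{E_j}\big]\le\cN+10.
\end{equation}

Assume that $\cN\le2^{k/2}$, and set $p_0=11\cdot2^{-k/2}$. For some $j$, the wealth $W=W^{(j)}(T)$ satisfies $\eE_\eQ[W\one_{E_j}]\le p_0$, while $\eR_j(E_j^c)\le p_0$ by \eqref{eq:conc}. If $\gamma<1$, H\"older's inequality on $E_j$ and on $E_j^c$ yields
\begin{equation*}
\cJ(W)\le p_0^{1-\gamma}+p_0^\gamma.
\end{equation*}
If $\gamma>1$, either $\cJ(W)=\infty$, or H\"older's inequality yields
\begin{equation*}
\tfrac12\le\eR_j(E_j)\le\cJ(W)^{1/\gamma}p_0^{1-1/\gamma}.
\end{equation*}
In all cases, \eqref{eq:loss} gives $\cL(W)\ge ck-C$. Since $k\ge cK$ and $K\ge C$, this completes the proof of Theorem \ref{thm:lower}.

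\section{\label{sec:merton}Hardness of the generalized Merton models}

One might hope that the difficulty disappears when the coefficients are given by simple formulas. In this section we consider the generalized Merton models of \cite[Section 5]{CHL14}, in which each drift depends only on the price of its own asset. Specifically, let
\begin{equation}\label{eq:merton}
dX^i=\tanh(TX^i)dt+dB_i,\qquad X(0)=0,\qquad \eE[dB_i\,dB_j]=\rho_{ij}dt.
\end{equation}
The only input is the correlation matrix $\rho$.

\begin{proposition}
For each $\gamma>0$, $\gamma\ne1$, there is a horizon $T$, independent of $n$, for which it is NP-hard to approximate $\log\Gamma(0,0)$ in the model \eqref{eq:merton} within additive error $n$. This holds even if $\|\rho-\id\|\le1/2$ and each asset is correlated with only three others.
\end{proposition}
\begin{proof}
Let $S$ be the adjacency matrix of a $3$-regular graph on $n$ vertices, and let
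\begin{equation*}
V_S=\max_{s\in\{\pm1\}^n}\big(-\tfrac12\,s^\tT Ss\big)=2\,\mathrm{maxcut}-3n/2.
\end{equation*}
Approximating the maximum cut of a $3$-regular graph within a certain constant factor is NP-hard \cite{BK99}. As $\mathrm{maxcut}\ge3n/4$, so is approximating $V_S$ within $c_1n$, for some absolute $c_1>0$.

Take $\rho=\id+\eps\,\mathrm{sgn}(\beta)S$, with a small rational $\eps\le1/6$, and let $T\ge1$. The calculation of Section \ref{sec:repr}, in the coordinates $\rho^{-1/2}X$, gives $\Gamma(0,0)=u^\gamma$, where
\begin{equation*}
u=\eE\exp\Big(\frac\beta2\int_0^Tm^\tT\rho^{-1}m\,dt\Big),\qquad m_i=\tanh(TY^i),\qquad dY=\frac m\gamma\,dt+dB,\quad Y(0)=0.
\end{equation*}
By the Neumann series,
\begin{equation}\label{eq:neumann}
\frac\beta2\,m^\tT\rho^{-1}m=\frac{\beta n}2-\frac\beta2\sum_i(1-m_i^2)-\frac{\eps|\beta|}2\,m^\tT Sm+O(\eps^2n).
\end{equation}
In this proof, constants depend only on $\gamma$.

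For an upper bound on $u$, note that $-\frac12m^\tT Sm\le V_S$, as this form is affine in each $m_i$. It\^o's formula for $T^{-1}\log\cosh(TY^i)$ gives
\begin{equation*}
\frac T2\sum_i\int_0^T(1-m_i^2)dt\le\sum_i|Y^i(T)|-\int_0^Tm^\tT dB\le\frac{nT}\gamma+\max_{s\in\{\pm1\}^n}\int_0^T(s-m)^\tT dB.
\end{equation*}
Each of these $2^n$ martingales has quadratic variation at most $6nT$. Bounding the maximum of their exponentials by the sum, we obtain $\eE\exp\big(\frac{|\beta|}2\sum_i\int(1-m_i^2)dt\big)\le e^{Cn}$.

For a lower bound, let $s$ attain $V_S$, and change the measure by adding the drift $Rs$ on $[0,1]$. The relative entropy of this change is at most $R^2n$. Under the new measure, $s_iY^i(1)$ is at least $R-1/\gamma$ plus a standard normal variable. Afterwards, $s_iY^i$ has drift at least $\tanh(1)/\gamma$ as long as it exceeds $1$. If $R=R(\eps,\gamma)$ is large, it therefore stays above $1$ on $[1,T]$ with probability at least $1-\eps^2$. For large $T$, it follows that $\eE|m_i(t)-s_i|\le3\eps^2$ on $[1,T]$. By Jensen's inequality, $\log u$ is at least the expected integral of \eqref{eq:neumann} under the new measure, less $R^2n$.

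Together, the two bounds give
\begin{equation*}
\big|\log u-\beta nT/2-\eps|\beta|TV_S\big|\le C\eps^2nT+(R^2+C)n.
\end{equation*}
We choose first $\eps$ small and then $T$ large. An estimate of $\gamma\log u$ within $n$ then determines $V_S$ within $c_1n$.
\end{proof}

\section{\label{sec:num}Numerical construction of a nearly optimal strategy}

We return to the class $\cA_n$ and prove Theorem \ref{thm:upper}. We use the notation $\langle G\rangle_F=\eE[Ge^F]/\eE[e^F]$. By \eqref{eq:alpha},
\begin{equation}
\alpha_\theta(t,x)=\frac{a(x)}\gamma+\theta\,\langle G\rangle_{\theta F},\qquad F=F_{\tau,x},\quad G=\nabla_xF_{\tau,x},\quad \tau=T-t.
\end{equation}
We sample at a value $\theta_0<1$ for which the weighted measure is log-concave, and then correct by importance sampling.

\medskip\noindent
\emph{Step 1. Discretization.} Let $h=\tau/N$, and let $g=(g_1,\dots,g_N)$ be a standard Gaussian vector in $\bR^{nN}$. We define
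\begin{equation}\label{eq:euler}
Y_0=x,\qquad Y_{j+1}=Y_j+\frac h\gamma\,a(Y_j)+\sqrt h\,g_{j+1},\qquad F^h=\frac{\beta h}2\sum_{j=0}^{N-1}|a(Y_j)|^2,
\end{equation}
and $G^h=\nabla_xF^h$. The quantities $F^h$, $G^h$ and $\nabla_gF^h$ are computed by the chain rule at a cost polynomial in $n$ and $N$. By Proposition \ref{thm:euler}, replacing $F,G$ by $F^h,G^h$ changes $\alpha_\theta$ by at most $Cn^2/\sqrt N$.

Let $\bar T=\max(T,T_*)$. By Proposition \ref{thm:hess}, there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:hess}
|\nabla_gF^h|^2\le Cn\bar T^3,\qquad \|\nabla_g^2F^h\|\le\lambda\triangleq(\bar T/T_*)^2(1+C_1\bar T).
\end{equation}
We set $m=1-1/\lambda$ and $\theta_0=\lambda^{-2}$. Then
\begin{equation}\label{eq:m}
m\ge T_*/2,\qquad 1-\theta_0\le2m,\qquad mn\bar T^3\le C(K+1).
\end{equation}
To see the last inequality, note that $m\le2(1-T_*/\bar T)+C_1\bar T$, so that $mn\bar T^3\le2K+C_1n\bar T^4$. If $\bar T\le2T_*$, then $n\bar T^4\le C$. Otherwise, $n\bar T^4\le n\bar T^3\le2K$.

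\medskip\noindent
\emph{Step 2. Sampling.} Let $\nu$ be the probability measure with density proportional to $e^{-U}$, where $U(g)=|g|^2/2-\theta_0F^h(g)$. By \eqref{eq:hess}, $m\id\le\nabla^2U\le2\id$. We need two known facts about such measures.

First, the Langevin Monte Carlo algorithm, started from the Gaussian law with covariance $\id/2$ centered at the minimizer of $U$, comes within total variation distance $\zeta$ of $\nu$ in a number of steps polynomial in the dimension, $1/m$ and $1/\zeta$ \cite{D17}. An error $\zeta$ in the center adds at most $\zeta$ to this distance. Gradient descent from $0$ finds the center to this accuracy at polynomial cost. In view of \eqref{eq:m}, one sample costs at most $(nN/\zeta)^C$.

Second, every Lipschitz function $\Xi$ satisfies $\log\eE_\nu e^{s(\Xi-\eE_\nu\Xi)}\le s^2\,\mathrm{Lip}(\Xi)^2/(2m)$, by the Bakry-\'Emery criterion and Herbst's argument \cite{BGL14}. For $\Xi=(1-\theta_0)F^h$, the bounds \eqref{eq:hess} and \eqref{eq:m} give
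\begin{equation}\label{eq:herbst}
0\le\log\eE_\nu\,e^{s(\Xi-\eE_\nu\Xi)}\le Cs^2mn\bar T^3\le Cs^2(K+1),\qquad s\in\bR.
\end{equation}

\medskip\noindent
\emph{Step 3. Estimation of the allocation.} We have
\begin{equation*}
\langle G^h\rangle_{\theta_0F^h}=\eE_\nu G^h,\qquad \langle G^h\rangle_{F^h}=\frac{\eE_\nu[G^he^\Xi]}{\eE_\nu e^\Xi}\,.
\end{equation*}
Here $|G^h|\le C\sqrt n$, and $\eE_\nu e^{2\Xi}/(\eE_\nu e^\Xi)^2\le e^{C(K+1)}$ by \eqref{eq:herbst}. We replace the expectations by averages over $\ell$ independent samples from $\nu$. By Chebyshev's inequality, the error is at most $\zeta$ with probability at least $0.9$, if $\ell\ge Cn/\zeta^2$ in the first case and $\ell\ge Cne^{CK}/\zeta^2$ in the second. Using Langevin samples of accuracy $1/(10\ell)$ lowers this probability by at most $0.1$.

We repeat the procedure $O(\log(2/p_1))$ times, with tolerance $\zeta/(2\sqrt n)$, and take the median of each coordinate. With $N$ of order $n^4/\zeta^2$, this estimates $\alpha_\theta(t,x)$ within $\zeta$, except with probability $p_1$. The cost is at most $(n/\zeta)^C\log(2/p_1)$ for $\theta=\theta_0$, and $e^{CK}$ times as much for $\theta=1$. Finally, we project the estimate onto a ball of radius $C\sqrt n$ containing all values of $\alpha_\theta$. This does not increase the error.

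\medskip\noindent
\emph{Step 4. Trading.} Let $\theta\in\{\theta_0,1\}$. With large constants $C_2$ and $C_3$, set
\begin{equation*}
p_2=\delta^2e^{-C_2n},\qquad \zeta=\frac{\delta}{C_3\sqrt{\log(2/p_2)}}\,.
\end{equation*}
At each of $N'$ equally spaced dates, we estimate $\alpha_\theta(t,X(t))$ as in Step 3, with $p_1=p_2/N'$. We use the estimate $\hat\alpha$ until the next date, and let $\hat W=\cE(\hat\alpha)$.

By Proposition \ref{thm:euler}, $\alpha_\theta$ is Lipschitz with constant $Cn^{3/2}$. Under $\eQ$, the probability that $X$ moves by more than $c\zeta n^{-3/2}$ within one of the intervals is at most $4nN'\exp(-c\zeta^2N'/n^4)$. We can thus choose $N'\le(n/\delta)^C$ so that, outside an event of probability $2p_2$,
\begin{equation*}
|\hat\alpha(t)-\alpha_\theta(t,X(t))|\le2\zeta,\qquad 0\le t\le T.
\end{equation*}
The total cost is as stated in Theorem \ref{thm:upper}. Now,
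\begin{equation*}
\log\frac{\hat W}{W_\theta}=\int_0^T(\hat\alpha-\alpha_\theta)^\tT dX-\frac12\int_0^T\big(|\hat\alpha|^2-|\alpha_\theta|^2\big)dt.
\end{equation*}
Outside the exceptional event, the second term is at most $C\sqrt n\,\zeta\le\delta/4$ in absolute value, and the first has quadratic variation at most $4\zeta^2$. By the exponential martingale inequality, $|\log(\hat W/W_\theta)|\le\delta/2$ outside an event of probability $2p_2+2e^{-\delta^2/(128\zeta^2)}\le3p_2$.

The variables $W_1$, $W_\theta$ and $\hat W$ are stochastic exponentials with integrands bounded by $C\sqrt n$. Hence $\eE_\eQ[(W_1^\gamma W^{1-\gamma})^{\pm2}]\le e^{Cn}$ for $W=W_\theta$ and for $W=\hat W$. In particular, $\cJ(W)\ge e^{-Cn}$. By the Cauchy-Schwarz inequality, the exceptional event contributes at most a fraction $e^{Cn}\sqrt{3p_2}$ of either $\cJ(W)$. For large $C_2$, it follows that $|\log\cJ(\hat W)-\log\cJ(W_\theta)|\le|1-\gamma|\delta$, and so
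\begin{equation}\label{eq:final}
\cL(\hat W)\le\cL(W_\theta)+\delta.
\end{equation}

Taking $\theta=1$ proves (i). For (ii), we take $\theta=\theta_0$ and $\delta=1/2$. We let $N\to\infty$ in \eqref{eq:herbst}, with $\tau=T$ and $x=0$. By Proposition \ref{thm:euler} and bounded convergence, \eqref{eq:herbst} holds for $d\nu=W_{\theta_0}d\eQ$ and $\Xi=(1-\theta_0)F(X)$. By \eqref{eq:wtheta},
\begin{equation*}
\cJ(W_{\theta_0})=\eE_\nu\big[(W_1/W_{\theta_0})^\gamma\big]=\frac{\eE_\nu e^{\gamma\Xi}}{(\eE_\nu e^\Xi)^\gamma}\,.
\end{equation*}
Using \eqref{eq:herbst} at $s=\gamma$ and $s=1$, we obtain $\cL(W_{\theta_0})\le C(K+1)$. Together with \eqref{eq:final}, this completes the proof of Theorem \ref{thm:upper}.

\appendix

\section{\label{sec:caustic}The first caustic}

This Appendix identifies the horizon up to which the characteristic flow can be inverted in every market of $\cA_n$.

\begin{proposition}
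If $T\le T_*-Cn^{-1/2}$, then $\Phi_t$ is a diffeomorphism of $\bR^n$ for every $a\in\cA_n$ and $0\le t\le T$. If $T_*+Cn^{-1/2}\le T\le1$, then $\Phi_0$ fails to be injective for some $a\in\cA_n$.
\end{proposition}
\begin{proof}
Let $T\le T_*$. By \eqref{eq:ham}, $|p|\le CAT_*$, and so
\begin{equation*}
\|\nabla^2_{xx}H\|\le M|p|/\gamma+|\kappa|(AM+L^2)\le|\kappa|AM(1+CT_*).
\end{equation*}
As long as $\nabla\Phi$ is invertible, \eqref{eq:var} shows that $P=\nabla\Psi(\nabla\Phi)^{-1}$ solves the Riccati equation
\begin{equation*}
-\dot P=\frac1\gamma\,\big(P^2+P\nabla a+(\nabla a)^\tT P\big)+\nabla^2_{xx}H,\qquad P(T)=0.
\end{equation*}
Using $2L\|P\|\le T_*\|P\|^2+L^2/T_*$ and $1/T_*\le CAT_*$, we find that
\begin{equation*}
\|\dot P\|\le(1+CT_*)\big(\|P\|^2/\gamma+|\kappa|AM\big).
\end{equation*}
The corresponding scalar equation blows up after a time $T_*/(1+CT_*)\ge T_*-Cn^{-1/2}$. On any shorter interval $P$ is bounded, and $\nabla\Phi$ remains invertible because $\frac d{dt}\nabla\Phi=\gamma^{-1}(P+\nabla a)\nabla\Phi$. Since $\Phi_t(\bar x)-\bar x$ is bounded, $\Phi_t$ is a proper local diffeomorphism of $\bR^n$, and hence a diffeomorphism.

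If $T\ge T_*+Cn^{-1/2}$, then $K$ is large, and Step 1 of Section \ref{sec:hard} applies. Consider the market $a_0$ of that section, with $\chi$ replaced by $1$. Its drift depends on $y$ only, so the momenta conjugate to $x^0$ and $z$ vanish. By \eqref{eq:ham}, $\ddot y=-\nabla v_0(y)$ and $\dot y(T)=0$. For every $|\bar y|\le2r$, the functions
\begin{equation*}
y(s)=\bar y\,\sin\frac{\pi s}{2T}\,,\qquad z(s)=0,\qquad x^0(s)=\frac1\gamma\int_0^sA_0(y(t))dt
\end{equation*}
therefore define a characteristic. All of these pass through the origin at time $0$.
\end{proof}

\section{Estimates for the Euler scheme}

We prove here the two propositions used in Section \ref{sec:num}, in the notation of that section. All bounds are uniform in $a\in\cA_n$, $x$, $N$, $\tau\le T$ and $0\le\theta\le1$.

\begin{proposition}\label{thm:hess}
The function $F^h$ satisfies \eqref{eq:hess}.
\end{proposition}
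\begin{proof}
Fix a unit vector $v=(v_1,\dots,v_N)\in\bR^{nN}$. Let $\xi_j$ and $\xi_j'$ be the first and second derivatives of $Y_j$ with respect to $g$ in the direction $v$. They vanish for $j=0$, and
\begin{equation*}
\begin{split}
\xi_{j+1}&=\big(\id+\tfrac h\gamma\nabla a(Y_j)\big)\xi_j+\sqrt h\,v_{j+1},\\
\xi'_{j+1}&=\big(\id+\tfrac h\gamma\nabla a(Y_j)\big)\xi'_j+\tfrac h\gamma\nabla^2a(Y_j)[\xi_j,\xi_j].
\end{split}
\end{equation*}
Let $f$ be the piecewise linear function with $f(jh)=\sqrt h\sum_{i\le j}|v_i|$. It is nondecreasing, with $f(0)=0$ and $\int_0^\tau\dot f^2ds=1$. The first recursion gives $|\xi_j|\le e^{LT/\gamma}f(jh)$. By Wirtinger's inequality,
\begin{equation*}
\Sigma\triangleq h\sum_{j=0}^{N-1}|\xi_j|^2\le e^{2LT/\gamma}\int_0^\tau f^2ds\le e^{2LT/\gamma}\Big(\frac{2T}\pi\Big)^2.
\end{equation*}
The second recursion gives $|\xi_j'|\le C\Sigma$.

The first derivative of $F^h$ in the direction $v$ is bounded by $|\beta|AL\sqrt{T\Sigma}\le C\sqrt{nT^3}$. The second derivative equals
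\begin{equation*}
\beta h\sum_{j=0}^{N-1}\Big(a^\tT\nabla^2a[\xi_j,\xi_j]+|\nabla a\,\xi_j|^2+a^\tT\nabla a\,\xi_j'\Big),
\end{equation*}
and is bounded by $|\beta|(AM+L^2+CAT)\Sigma$. As $|\beta|AM(2T/\pi)^2=(T/T_*)^2$ and $1/A\le CT_*^2$, the claim follows.
\end{proof}

\begin{proposition}\label{thm:euler}
We have $|F|,|F^h|\le Cn$ and $|G|,|G^h|,|\alpha_\theta|\le C\sqrt n$. The function $\alpha_\theta$ is Lipschitz in $(t,x)$ with constant $Cn^{3/2}$. If $\sqrt h\,g_j$ are the increments of $B$, then $F^h\to F$ in probability as $N\to\infty$, and
\begin{equation*}
\big|\langle G\rangle_{\theta F}-\langle G^h\rangle_{\theta F^h}\big|\le Cn^2\sqrt h.
\end{equation*}
\end{proposition}
\begin{proof}
We start with a general inequality. Suppose that $|F_0|,|F_1|\le q/2$, where $q\ge1$, and that $|G_0|\le b$. Then
\begin{equation}\label{eq:stab}
\big|\langle G_0\rangle_{F_0}-\langle G_1\rangle_{F_1}\big|\le3\|G_0-G_1\|_q+6b\,\|F_0-F_1\|_q,
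\end{equation}
where $\|\cdot\|_q$ is the unweighted $L^q$ norm. Indeed, let $F_s=(1-s)F_0+sF_1$. The density $e^{F_s}/\eE e^{F_s}$ is at most $e^q$, so that $\langle|V|\rangle_{F_s}\le\langle|V|^q\rangle_{F_s}^{1/q}\le3\|V\|_q$ for any random variable $V$. Moreover, $|\frac d{ds}\langle G_0\rangle_{F_s}|\le2b\,\langle|F_1-F_0|\rangle_{F_s}$. These two bounds imply \eqref{eq:stab}.

The Jacobian $D=\nabla_xY$ solves $\dot D=\gamma^{-1}\nabla a(Y)D$, with $D(0)=\id$, and
\begin{equation*}
G=\beta\int_0^\tau D^\tT\big((\nabla a)^\tT a\big)(Y)\,ds.
\end{equation*}
By (A2) and Gronwall's inequality, $\|D\|\le C$, and both $Y$ and $D$ are pathwise Lipschitz in $x$ with constant $C$. The same holds for the scheme \eqref{eq:euler}. The vector field $(\nabla a)^\tT a$ has norm and Lipschitz constant at most $C\sqrt n$. This gives the bounds in the first sentence of the proposition. It also shows that $F$ and $G$ are pathwise Lipschitz in $(\tau,x)$ with constant $Cn$. Inequality \eqref{eq:stab}, with $q=Cn$ and $b=C\sqrt n$, yields the Lipschitz bound on $\alpha_\theta$.

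Finally, let $\omega=h+\int_0^\tau|Y(s)-Y(h\lfloor s/h\rfloor)|ds$. The discrete Gronwall inequality gives
\begin{equation*}
\max_j\big(|Y_j-Y(jh)|+\|\nabla_xY_j-D(jh)\|\big)\le C\omega.
\end{equation*}
Hence $|F-F^h|+|G-G^h|\le C\sqrt n\,\omega$. By (A1) and Gaussian moment bounds, $\|\omega\|_q\le C\sqrt{nqh}\le Cn\sqrt h$. This proves the convergence of $F^h$, and the last claim follows from \eqref{eq:stab}.
\end{proof}

\end{document}
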